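# When robust tracking MPC is input-to-state stable, and with what gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Polver, Limon, Previdi and Ferramosca proved input-to-state stability (ISS) of a tube-based MPC for tracking. They assume a constant setpoint, a convex set of references, and a convex offset cost with a unique minimizer and quadratic growth. This paper studies their controller with any continuous offset cost on any compact set of references. Under standard tube, terminal and continuity hypotheses, two static conditions give ISS with respect to perturbations, setpoint increments and optimization errors. The conditions are also necessary if the value function is continuous at the steady states or the perturbation is additive.

For Lipschitz dynamics, bounded tracking costs of order $p>1$ and exact optimization, the asymptotic gain is bounded above by an explicit function of the offset cost. The same function, with other constants, is a lower bound when the perturbation can cancel small control moves. If, moreover, the reference set and offset cost are convex and the steady-state map is bi-Lipschitz, growth of order $q\ge p$ gives the gain exponent $(p-1)/(q-1)$. The sets of references that admit a suitable offset cost are also characterized, and they include all connected ones.

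## 1 Introduction

Model predictive control (MPC) for tracking optimizes an artificial steady state together with the inputs, and an offset cost draws that steady state towards the setpoint [2, 3]. The setpoint does not enter the constraints, so changing it cannot destroy feasibility. A survey is given in [4].

Polver et al. [1] combined this idea with constraint tightening for nonlinear systems with bounded, possibly non-additive perturbations. Their Theorem 1 states that the best admissible steady state is ISS for a constant setpoint. It requires convexity, a unique minimizer, a quadratic bound on the terminal cost and quadratic growth of the offset cost. It does not address whether these conditions are needed, or determine the size of the neighborhood that is reached.

Several of the conditions have been relaxed for unperturbed systems. Quadratic growth is not required in [3]. Non-convex reference sets are treated through a change of coordinates in [5] and a path-based offset cost in [6]. Sets of optimal references are stabilized in [7]. In [8], the closed loop is shown to converge to a "non-transitory" setpoint, a notion that is the closest antecedent of the traps defined below.

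For perturbed systems, Köhler [9, Theorem 3] obtains an exponential estimate with quadratic perturbation terms, which corresponds to a linear gain. That result concerns soft state constraints, quadratic costs, a convex set of outputs and a reachable target. These works give sufficient conditions and upper bounds.

The aim here is to obtain necessary conditions and lower bounds as well, for the hard-constrained controller of [1].

- Theorem 1 gives conditions for ISS with moving setpoints and inexact optimization, without convexity, uniqueness or growth hypotheses. They are necessary for additive perturbations, or for a value function that is continuous at the steady states.
- Theorems 2 and 3 bound the gain for Lipschitz systems with bounded power-type tracking costs. Matching lower bounds hold for sufficiently rich perturbations. In the convex, bi-Lipschitz case with quadratic tracking costs, quadratic growth turns out to be equivalent to exponential stability.
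- Theorem 4 identifies, for Lipschitz systems with such tracking costs, the reference sets on which an offset cost satisfying Theorem 1 exists.

The analysis treats the controller as a perturbed proximal point method. Convergence rates of that method under growth conditions are classical [10], and ISS of gradient methods is studied in [11]. The lower bounds in Theorem 3 use Ekeland's variational argument [12].

Section 2 states the problem, Section 3 the controller and the results, and Section 4 a case study. Section 5 concludes, and all proofs are in the Appendix.

### Notation

The norm $\|\cdot\|$ is Euclidean, and $\|y\|_T^2=y^\top Ty$. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual comparison functions. Bold letters denote sequences.

## 2 Problem formulation

Consider the system
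$$x(k+1)=f(x(k),u(k),w(k))$$
with measured state, output $h(x,u)$, constraint $(x,u)\in\mathcal Z$ and perturbation $w\in\mathcal W$, where $0\in\mathcal W$. The perturbation is called *additive* if $f(x,u,w)=f(x,u,0)+w$ and $0\in\operatorname{int}\mathcal W$.

Each admissible reference $y\in\mathcal Y$ labels a nominal equilibrium $(g(y),g_u(y))$. The setpoint $y_t$ ranges over a set $\mathcal P$ and need not be reachable. References are ranked by an offset cost $V_O(y,y_t)$.

**Assumption 1 (References and offset cost).** The sets $\mathcal Y$ and $\mathcal P$ are non-empty and compact. The functions $g$ and $V_O$ are continuous.

Define
$$\Phi(y,y_t)=V_O(y,y_t)-\min_{y'\in\mathcal Y}V_O(y',y_t),\qquad \mathcal Y^*(y_t)=\{y\in\mathcal Y:\Phi(y,y_t)=0\},$$
$$\mathcal X^*(y_t)=g(\mathcal Y^*(y_t)),\qquad d(x,y_t)=\operatorname{dist}(x,\mathcal X^*(y_t)).$$
The argument $y_t$ is omitted when it is fixed. The control goal is to make $d$ small while satisfying the constraints.

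## 3 Controller design

### 3.1 Feedback policies and optimization problem

Inputs are generated by a policy $u=\pi(y,x,v)$, and $g_v(y)$ satisfies $\pi(y,g(y),g_v(y))=g_u(y)$. Write
$$f_\pi(y,x,v,w)=f(x,\pi(y,x,v),w),\qquad \mathcal Z_\pi(y)=\{(x,v):(x,\pi(y,x,v))\in\mathcal Z\}.$$
The stage and terminal costs are abbreviated as $\ell_y(x,v)=\ell(x-g(y),v-g_v(y))$ and $V_{f,y}(x)=V_f(x-g(y),y)$.

For a horizon $N\ge1$, let $\hat x(0)=x$ and $\hat x(j+1)=f_\pi(y,\hat x(j),v(j),0)$. The tracking cost is
$$J(x,\mathbf v,y)=\sum_{j=0}^{N-1}\ell_y(\hat x(j),v(j))+V_{f,y}(\hat x(N)).$$
A pair $(\mathbf v,y)$ with $y\in\mathcal Y$ is *feasible* at $x$ if
$$(\hat x(j),v(j))\in\mathcal Z_\pi(y,j):=\mathcal Z_\pi(y)\ominus(\mathcal R(j)\times\{0\})\quad(0\le j<N),\qquad \hat x(N)\in\mathcal X_f(y).$$
The sets $\mathcal R(j)$ and $\mathcal X_f(y)$ are specified below. Let $\mathcal X_N$ be the set of states that have a feasible pair, and put
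$$V^0(x,y_t)=\inf_{(\mathbf v,y)\text{ feasible}}\big[J(x,\mathbf v,y)+V_O(y,y_t)\big],\qquad W=V^0-\min_{\mathcal Y}V_O. \tag{1}$$
At time $k$ the controller selects any feasible pair whose cost is within $\varepsilon(k)\ge0$ of the infimum, and applies $\pi(y,x(k),v(0))$.

### 3.2 Robust design of the controller

**Assumption 2 (Continuity and tube).** There are $\sigma_x,\sigma_w\in\mathcal K$ and sets $\mathcal F(j)\ni0$ and $\mathcal R(j)$, with $\mathcal R(0)=\{0\}$ and $\mathcal F(j)\oplus\mathcal R(j)\subseteq\mathcal R(j+1)$, such that the following hold for all $y\in\mathcal Y$.

1. For $(x,v),(\check x,v)\in\mathcal Z_\pi(y)$ and $w\in\mathcal W$,
$$\|f_\pi(y,x,v,w)-f_\pi(y,\check x,v,0)\|\le\sigma_x(\|x-\check x\|)+\sigma_w(\|w\|),$$
and $f_\pi(y,x,v,w)-f_\pi(y,x,v,0)\in\mathcal F(0)$.
2. Suppose two nominal predictions use the same $y$ and inputs, have initial difference in $\mathcal F(0)$, and satisfy the constraint $\mathcal Z_\pi(y)$ before step $j$. Then their difference at step $j$ lies in $\mathcal F(j)$.

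**Assumption 3 (Terminal ingredients).** There are $\rho>0$, inputs $v_f(y)$ and sets $\Omega(y)$ such that, for all $y\in\mathcal Y$:

1. $\mathcal X_f(y)\oplus\mathcal F(N-1)\subseteq\Omega(y)$ and $\Omega(y)\times\{v_f(y)\}\subseteq\mathcal Z_\pi(y,N-1)$.
2. For $x\in\Omega(y)$, the state $x^+=f_\pi(y,x,v_f(y),0)$ lies in $\mathcal X_f(y)$, and $V_{f,y}(x^+)\le V_{f,y}(x)-\ell_y(x,v_f(y))$.
3. $\|x-g(y)\|\le\rho$ implies $x\in\mathcal X_f(y)$.

**Assumption 4 (Cost bounds).** There are $\alpha_\ell,\alpha_f\in\mathcal K_\infty$ such that $\ell_y(x,v)\ge\alpha_\ell(\|x-g(y)\|)$ on $\mathcal Z_\pi(y)$ and $0\le V_{f,y}(x)\le\alpha_f(\|x-g(y)\|)$ on $\Omega(y)$. On these sets, both costs have a modulus of continuity $\sigma_c\in\mathcal K$ in $x$ that is independent of $v$ and $y$. The function $V^0$ is bounded on bounded subsets of $\mathcal X_N\times\mathcal P$.

**Remark 1.** This is the design of [1], with two clarifications. First, the constraint and terminal sets are tied to the selected reference. The definitions in [1] take unions over references, but constraint satisfaction and the candidate solutions used there need the tied version. Second, four properties used in [1] are listed as hypotheses: compactness of $\mathcal Y$, uniformity of the moduli in $y$, the radius $\rho$, and local boundedness of $V^0$.

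### 3.3 Recursive feasibility and input-to-state stability

The first lemma collects estimates that are essentially those of [1].

**Lemma 1 (Feasibility and cost estimates).** Let Assumptions 1–4 hold. There is $\lambda\in\mathcal K$ for which the following hold.

1. If $(\mathbf v,y)$ is feasible at $x$, then $J(x,\mathbf v,y)\ge\alpha_\ell(\|\hat x(j)-g(y)\|)$ for $j=0,1$.
2. If $(\mathbf v,y)$ is feasible at $x$ and $w\in\mathcal W$, then $(\mathbf v^+,y)$ is feasible at $x^+=f_\pi(y,x,v(0),w)$, where $\mathbf v^+=(v(1),\dots,v(N-1),v_f(y))$. Moreover,
$$J(x^+,\mathbf v^+,y)\le J(x,\mathbf v,y)-\alpha_\ell(\|x-g(y)\|)+\lambda(\|w\|).\tag{2}$$
3. If $\|x-g(y)\|\le\rho$, the *terminal pair* $((v_f(y),\dots,v_f(y)),y)$ is feasible at $x$, with $J\le\alpha_f(\|x-g(y)\|)$. Hence
$$W(x,y_t)\le\Phi(y,y_t)+\alpha_f(\|x-g(y)\|).\tag{3}$$

*Proof.* See Appendix A.1.

**Definition 1 (ISS).** Put $e(i)=\|w(i)\|+\|y_t(i+1)-y_t(i)\|+\varepsilon(i)$. The closed loop is ISS if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that every finite or infinite solution, with $x(0)\in\mathcal X_N$ and setpoints in $\mathcal P$, satisfies
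$$d(x(k),y_t(k))\le\beta\big(d(x(0),y_t(0)),k\big)+\gamma\Big(\max_{i<k}e(i)\Big),\qquad k\ge1.\tag{4}$$

**Definition 2 (Trap).** A reference $y\in\mathcal Y\setminus\mathcal Y^*(y_t)$ is a trap for $y_t$ if
$$\limsup_{x\to g(y)}V^0(x,y_t)\ge V_O(y,y_t),$$
where $x=g(y)$ is allowed in the limit.

When $V^0$ is continuous, a trap is a non-optimal steady state at which staying at rest solves (1).

**Theorem 1 (Conditions for ISS).** Let Assumptions 1–4 hold. From every $x(0)\in\mathcal X_N$, problem (1) remains feasible and the constraints are satisfied. The closed loop is ISS if

- **(C1)** no $y_t\in\mathcal P$ has a trap, and
- **(C2)** $\mathcal X^*(\cdot)$ is continuous on $\mathcal P$ in the Hausdorff metric.

Conversely, ISS implies (C2). It also implies (C1) if the perturbation is additive, or if every $V^0(\cdot,y_t)$ is continuous at the points of $g(\mathcal Y)$.

**Corollary 1 (Convex offset costs).** Let Assumptions 1–4 hold. Suppose $\mathcal Y$ and each $V_O(\cdot,y_t)$ are convex, $g$ is Lipschitz, and $\alpha_f(s)/s\to0$ as $s\to0$. Then (C1) holds. The closed loop is therefore ISS for each constant setpoint. It is ISS for moving setpoints if every $\mathcal Y^*(y_t)$ is a singleton.

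*Proof.* Both results are proved in Appendix A.2.

With the reading in Remark 1, Corollary 1 contains the feasibility and ISS statements of [1, Theorem 1]. It dispenses with Assumption 10 of [1], with the quadratic terminal bound and, for constant setpoints, with uniqueness. The use of a superlinear terminal bound comes from the nominal analysis in [3].

### 3.4 Size of the neighborhood of the best steady states

From now on the infimum in (1) is assumed to be attained, as in [1], and all quantitative estimates refer to $\varepsilon=0$. The setpoint is constant except in Corollary 2.

**Assumption 5 (Costs of order $p$).** For some $p>1$, $\alpha_\ell(s)=as^p$ and $\alpha_f(s)=bs^p$. The moduli $\sigma_x,\sigma_w$ are linear. The functions $\ell_y^{1/p}$ and $V_{f,y}^{1/p}$ are Lipschitz in $x$, uniformly in $v$ and $y$. There is $\bar J$ such that $J\le\bar J$ for every state and feasible pair.

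Positive definite quadratic costs, Lipschitz dynamics and policies, and bounded constraints on $(x,v)$ give $p=2$. Lower bounds on the gain also need the perturbation to have some effect on the plant.

**Assumption 6 (The perturbation can cancel small moves).** There are $J_0,\kappa_w>0$ with the following property. If $y\in\mathcal Y$ and $(\mathbf v,y')$ is feasible at $g(y)$ with tracking cost $J\le J_0$, then some $w\in\mathcal W$ satisfies
$$f_\pi(y',g(y),v(0),w)=g(y),\qquad\|w\|^p\le\kappa_wJ.$$

**Remark 2.** Under Assumption 5, additive perturbations satisfy Assumption 6. Take $w=g(y)-\hat x(1)$, whose norm is at most $2(J/a)^{1/p}$ by Lemma 1.

For a perturbation added to the input, take $w=g_u(y)-\pi(y',g(y),v(0))$. This works if $0\in\operatorname{int}\mathcal W$, $\pi$ is uniformly Lipschitz in $(x,v)$, $g_u(y)$ is a Lipschitz function of $g(y)$, and $\ell_y\ge a\|v-g_v(y)\|^p$.

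For $\kappa>0$ and $r\ge0$, define
$$\mathcal A_\kappa(r)=\Big\{y\in\mathcal Y:\ \Phi(y)\le\Phi(y')+\kappa\big(\|g(y)-g(y')\|^p+r^p\big)\ \ \forall y'\in\mathcal Y\Big\},$$
$$M_\kappa(r)=\max_{y\in\mathcal A_\kappa(r)}\Phi(y).$$
Thus $M_\kappa(r)$ is the worst excess cost among references that a proximal step improves by at most $\kappa r^p$. It depends only on $\mathcal Y$, $g$ and $V_O$.

Below, $c$, $C$ and $r_0$ are positive constants that may change between occurrences. They depend only on $N$, the constants in the hypotheses in force, and an upper bound $H$ on $\Phi$.

**Theorem 2 (Gain for arbitrary offset costs).** Let Assumptions 1–5 hold.

1. Suppose $\|w(i)\|\le r$ for all $i$, and put $r_k=\max\{r,(W(x(0))/k)^{1/p}\}$. Then
$$W(x(k))\le M_C(r_k)+Cr_k^p,\qquad k\ge1.$$
2. Let Assumption 6 hold as well, and let $0<r\le r_0$. For every $y\in\mathcal A_c(r)$, a constant perturbation of norm at most $r$ makes $g(y)$ a closed-loop equilibrium. Let $G(r)$ be the supremum of $\limsup_kW(x(k))$ over all solutions with $\|w(i)\|\le r$. Then
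$$M_c(r)-cr^p\le G(r)\le M_C(r)+Cr^p.\tag{5}$$

*Proof.* See Appendix A.3.

For non-convex costs, $M_c$ and $M_C$ may differ by more than a constant factor, because a change of weight can create a trap (Section 4). For convex costs the gain has a simpler form. Put
$$\delta(y)=\operatorname{dist}(y,\mathcal Y^*),\qquad D(\sigma)=\max\{\delta(y):y\in\mathcal Y,\ \Phi(y)\le\sigma\delta(y)\}.$$

**Theorem 3 (Gain and rate for convex offset costs).** Let Assumptions 1–5 hold. Suppose $\mathcal Y$ and $V_O$ are convex, $g$ is $L_g$-Lipschitz, and $\|w(i)\|\le r$ for all $i$.

1. For $k\ge1$, $\ d(x(k))\le C\big(r_k+D(Cr_k^{p-1})\big)$.
2. Suppose $\Phi\ge\mu\delta^q$ with $\mu>0$. If $q=p$, there is $\vartheta\in(0,1)$ such that
$$d(x(k))\le C\vartheta^kd(x(0))+Cr.\tag{6}$$
If $q>p$, then for $k\ge1$,
$$d(x(k))\le Ck^{-\frac{p-1}{q-p}}+Cr^{\frac{p-1}{q-1}}.\tag{7}$$

Suppose in addition that $\|y-y'\|\le L_g\|g(y)-g(y')\|$ on $\mathcal Y$.

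3. Under Assumption 6 and for $0<r\le r_0$, a constant perturbation of norm at most $r$ keeps the plant at a steady state with $d\ge cD(cr^{p-1})$.
4. If $\mathcal X^*$ is exponentially stable on $\mathcal X_N$ for $w=0$, then $\Phi\ge\mu\delta^p$ for some $\mu>0$. Under Assumption 6, the same conclusion follows from a linear asymptotic gain for $d$.
5. Let $q>p$. Suppose that for every small $s>0$ some $y$ has $\delta(y)=s$ and $\Phi(y)\le\mu's^q$. Then for each large $k$, some unperturbed solution has $d(x(k))\ge ck^{-(p-1)/(q-p)}$. The bound in part 3 is at least $cr^{(p-1)/(q-1)}$ for small $r$.

**Corollary 2 (Quadratic design with moving setpoints).** Let Assumptions 1–5 hold with $p=2$. Suppose $\mathcal Y$ is convex, $g$ is Lipschitz and $V_O=\|y-y_t\|_T^2$ with $T\succ0$. There is $\vartheta\in(0,1)$ such that, for every setpoint signal in $\mathcal P$, reachable or not,
$$d(x(k),y_t(k))\le C\vartheta^kd(x(0),y_t(0))+C\sum_{i<k}\vartheta^{k-1-i}\big(\|w(i)\|+\|y_t(i+1)-y_t(i)\|\big).$$

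*Proof.* Both results are proved in Appendix A.4.

### 3.5 Existence of a suitable offset cost

In [1, Remark 7], a non-convex or disconnected set of equilibria has to be replaced by a convex subset. The next result says when the whole set can be kept.

For $\mathcal S\subseteq\mathcal Y$, let $\operatorname{Pre}(\mathcal S)$ consist of those $y\in\mathcal Y$ for which every state in some neighborhood of $g(y)$ has a feasible pair with reference in $\mathcal S$. Fix $y^*\in\mathcal Y$ and define
$$\mathcal U_0=\{y^*\},\qquad \mathcal U_{i+1}=\bigcup\{\operatorname{Pre}(\mathcal S):\mathcal S\subseteq\mathcal U_i\text{ compact}\}.$$
These sets do not depend on the offset cost.

**Theorem 4 (Existence of a trap-free offset cost).** Let Assumptions 1–5 hold. A continuous offset cost with unique minimizer $y^*$ and no trap exists if and only if $\mathcal U_m=\mathcal Y$ for some $m$. In that case it can be chosen so that (6) holds, with constants that depend on the chosen cost. The condition holds whenever $\mathcal Y$ is connected.

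*Proof.* See Appendix A.5.

## 4 Case study

The following example can be solved by hand. Take $x^+=u+w$ in $\mathbb R^2$, with $\|x\|,\|u\|\le3$ and $\mathcal W=[-\tfrac12,\tfrac12]^2$. Let $N=1$, $\pi=v$ and $g(y)=g_v(y)=v_f(y)=y$, and use
$$\ell_y=\|x-y\|^2+\|v-y\|^2,\qquad V_{f,y}=\|x-y\|^2.$$
Let $\mathcal F(0)=\mathcal W$, and let $\mathcal X_f(y)$ and $\Omega(y)$ be the balls of radii 1 and 2 about $y$. Assumptions 1–6 hold for every non-empty compact $\mathcal Y$ in the unit disc, and
$$V^0(x,y_t)=\min_{y\in\mathcal Y}\big[\|x-y\|^2+V_O(y,y_t)\big].$$

**A non-convex set.** Let $\mathcal Y$ be the unit circle, $V_O=\zeta\|y-y_t\|^2$ with $\zeta>0$, and $0\notin\mathcal P$. Condition (C2) holds. At $x=y$, the reference $y$ solves (1) exactly when $y+\zeta y_t$ is a non-negative multiple of $y$. So the only possible trap is $-y_t/\|y_t\|$, and it is a trap exactly when $\zeta\|y_t\|\le1$. By Theorem 1, the closed loop is ISS if and only if
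$$\zeta\min_{y_t\in\mathcal P}\|y_t\|>1.$$
Thus ISS can hold although $V_O$ has a non-optimal stationary point on $\mathcal Y$.

**A flat offset cost.** Let $\mathcal Y$ be the unit disc and $V_O=\|y\|^4$, which Assumption 10 of [1] excludes. Theorem 3 gives a gain of exact order $r^{1/3}$ and a worst-case nominal rate of exact order $k^{-1/2}$. As a check, the optimal reference satisfies $x=y+2\|y\|^2y$, and $x^+=y+w$. A constant $w$ therefore produces an equilibrium with $\|y\|=(\|w\|/2)^{1/3}$.

## 5 Conclusion

Under Assumptions 1–4, robust tracking MPC is ISS when there are no traps and the optimal steady states move continuously with the setpoint. These conditions are necessary for additive perturbations, or for value functions continuous at the steady states. For costs of order $p$ and perturbations that can cancel small moves, the gain is bounded on both sides by one static function of the offset cost. The constants have not been optimized, and Theorem 4 proves existence without providing an efficient design procedure.

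## A Proofs

Two elementary facts are used throughout. First, a finite non-decreasing function $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ that tends to zero at zero has a $\mathcal K_\infty$ majorant. The second is a form of the usual ISS comparison argument [13].

**Lemma 2.** Suppose non-negative sequences satisfy $U(i+1)\le U(i)-z(i)+s$ and $U(i)\le\psi(z(i))$ for $0\le i<k$, where $s\ge0$ and $\psi$ is non-decreasing. Then
$$U(k)\le\max\big\{\min\{U(0),\psi(2U(0)/k)\},\ \psi(2s)+s\big\}.$$

*Proof.* If $z(i)\le2s$, then $U(i+1)\le\psi(2s)+s$. Otherwise $U(i+1)\le U(i)-z(i)/2$. So once the first case occurs, its bound persists. If it never occurs, then $U$ decreases and some $z(i)\le2U(0)/k$. For that index, $U(k)\le U(i)\le\psi(2U(0)/k)$. ∎

### A.1 Proof of Lemma 1

Since $0\in\mathcal F(j)$, the sets $\mathcal Z_\pi(y,j)$ decrease with $j$, and $\mathcal X_f(y)\subseteq\Omega(y)$. Part 3 follows by summing the terminal decrease condition.

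Part 1 follows from the stage cost bound. For $N=j=1$, use also $V_{f,y}(x)\ge\ell_y(x,v_f(y))$ on $\Omega(y)$.

For part 2, let $\check x(j)$ be the prediction from $x^+$ under $\mathbf v^+$. The claim, proved by induction for $j<N$, is
$$\check x(j)-\hat x(j+1)\in\mathcal F(j),\qquad(\check x(j),v^+(j))\in\mathcal Z_\pi(y,j).$$
The first inclusion follows from Assumption 2 and the constraints at earlier steps. For $j\le N-2$, the second follows from $\mathcal F(j)\oplus\mathcal R(j)\subseteq\mathcal R(j+1)$. For $j=N-1$, it follows from $\check x(N-1)\in\mathcal X_f(y)\oplus\mathcal F(N-1)\subseteq\Omega(y)$. This also gives $\check x(N)\in\mathcal X_f(y)$ and
$$J(x^+,\mathbf v^+,y)\le\sum_{j=0}^{N-2}\ell_y(\check x(j),v(j+1))+V_{f,y}(\check x(N-1)).\tag{8}$$
Replacing each $\check x(j)$ by $\hat x(j+1)$ turns the right side into $J(x,\mathbf v,y)-\ell_y(x,v(0))$. Also,
$$\|\check x(j)-\hat x(j+1)\|\le\sigma_x^{j}(\sigma_w(\|w\|)),\tag{9}$$
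where $\sigma_x^j$ is the $j$-fold composition. So (2) holds with $\lambda=\sum_{j<N}\sigma_c\circ\sigma_x^j\circ\sigma_w$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

Feasibility and constraint satisfaction follow from Lemma 1. The constraints do not involve $y_t$, and $\Phi$ is uniformly continuous. Hence some $\omega\in\mathcal K_\infty$ satisfies
$$|W(x,y_t)-W(x,y_t')|\le\omega(\|y_t-y_t'\|).\tag{10}$$

**Sufficiency, step 1: bounds on $W$.** By (C2), $d(g(y),y_t)$ is continuous on the compact set $\mathcal Y\times\mathcal P$. It vanishes wherever $\Phi$ does, so $d(g(y),y_t)\le\eta(\Phi(y,y_t))$ for some $\eta\in\mathcal K_\infty$. Every feasible pair then gives $d(x,y_t)\le(\alpha_\ell^{-1}+\eta)(J+\Phi)$.

By (3), $W\le\alpha_f(d)$ when $d\le\rho$. By Assumption 4, $W$ is bounded when $d$ is bounded. There are therefore $\alpha_1,\alpha_2\in\mathcal K_\infty$ with
$$\alpha_1(d)\le W\le\alpha_2(d)\quad\text{on }\mathcal X_N\times\mathcal P.\tag{11}$$

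**Step 2: a small tracking error forces a small $W$.** There is $\psi\in\mathcal K_\infty$ such that every $\varepsilon$-optimal pair $(\mathbf v,y)$ at $(x,y_t)$ satisfies
$$W(x,y_t)\le\psi(z),\qquad z=\alpha_\ell(\|x-g(y)\|)+\varepsilon.\tag{12}$$
Indeed, bounded $z$ gives bounded $x$ and hence bounded $W$. It remains to exclude a sequence with $z_i\to0$ and $W(x_i,y_{t,i})\ge\xi>0$.

Along a subsequence, $y_i\to y$, $y_{t,i}\to y_t$ and $x_i\to g(y)$. Near-optimality and (3) give, for large $i$,
$$\Phi(y_i,y_{t,i})-\varepsilon_i\le W(x_i,y_{t,i})\le\Phi(y_i,y_{t,i})+\alpha_f(\|x_i-g(y_i)\|).$$
With (10), this shows that $W(x_i,y_t)\to\Phi(y,y_t)\ge\xi$. So $y$ is a trap, contrary to (C1).

**Step 3: decrease.** Put $U(k)=W(x(k),y_t(k))$. By (2) and (10),
$$U(k+1)\le U(k)-z(k)+2\varepsilon(k)+\lambda(\|w(k)\|)+\omega(\|y_t(k+1)-y_t(k)\|).$$
Lemma 2, together with (11) and (12), gives (4).

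**Necessity of (C2).** Take $y\in\mathcal Y^*(y_t)$, $x(0)=g(y)$, $w(0)=0$, $y_t(0)=y_t$ and $y_t(1)=y_t'$. The terminal pair has $J=0$, so it is optimal and gives $x(1)=g(y)$. By (4), $d(g(y),y_t')\le\gamma(\|y_t-y_t'\|)$. Exchanging the two setpoints gives the same bound on the Hausdorff distance.

**Necessity of (C1).** Let $y$ be a trap for $y_t$, and hold the setpoint constant. Then $d(g(y))>0$, since otherwise (3) would give $W(x)\to0<\Phi(y)$ as $x\to g(y)$. There are $x_i\to g(y)$ at which the terminal pair with reference $y$ is $\varepsilon_i$-optimal, with $\varepsilon_i\to0$.

If $V^0$ is continuous at $g(y)$, take $x_i=g(y)$, $\varepsilon_i=0$ and $w_i=0$. If the perturbation is additive, take $w_i=x_i-\hat x_i(1)$, which tends to zero by Lemma 1. In both cases $x(k)\equiv x_i$ is a closed-loop solution for large $i$. Letting $k\to\infty$ in (4) gives $d(x_i)\le\gamma(\|w_i\|+\varepsilon_i)\to0$, a contradiction. ∎

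**Corollary 1.** Let $\Phi(y)>0$, $y^*\in\mathcal Y^*$ and $y'=y+\theta(y^*-y)$. Let $L_g$ be a Lipschitz constant of $g$. For small $\theta>0$, convexity and (3) applied to $y'$ give
$$\limsup_{x\to g(y)}W(x)\le(1-\theta)\Phi(y)+\alpha_f(\theta L_g\|y^*-y\|)<\Phi(y).$$
This proves (C1). Condition (C2) is trivial when $\mathcal P$ is a point. It also holds for unique minimizers, which depend continuously on $y_t$ by compactness. ∎

### A.3 Proof of Theorem 2

Put $B=\max\{a,b,(\bar J+H)/\rho^p\}$. By (3) and $W\le\bar J+H$,
$$W(x)\le\Phi(y')+B\|x-g(y')\|^p\qquad\forall x\in\mathcal X_N,\ y'\in\mathcal Y.\tag{13}$$
In particular $W\le Bd^p$. Let $(\mathbf v,y)$ be optimal at $x$, with tracking cost $J$, and put $\tau=\|x-g(y)\|$. Lemma 1 and the choice $y'=y$ in (13) give
$$a\tau^p\le J\le B\tau^p.\tag{14}$$
Since $\Phi(y)\le W(x)$, inequality (13) also gives $y\in\mathcal A_\kappa(\tau)$ for $\kappa=2^{p-1}B$. Therefore
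$$W(x)\le B\tau^p+M_\kappa(\tau).\tag{15}$$

Apply Minkowski's inequality to the $p$-th roots of the terms in (8). By (9), (14) and Assumption 5, there is a constant $L$ with
$$J(x^+,\mathbf v^+,y)^{1/p}\le(J-a\tau^p)^{1/p}+L\|w\|\le\theta J^{1/p}+L\|w\|,$$
where $\theta=(1-a/B)^{1/p}<1$. By convexity of $s^p$, the $p$-th power of the right side is at most $\theta J+(1-\theta)^{1-p}L^p\|w\|^p$. With $c_1=a(1-\theta)$ and $C_1=(1-\theta)^{1-p}L^p$, it follows that
$$W(x^+)\le W(x)-c_1\tau^p+C_1\|w\|^p.\tag{16}$$

**Part 1.** Apply Lemma 2 to (15) and (16), with $z=c_1\tau^p$ and $s=C_1r^p$. Both $2s$ and $2W(x(0))/k$ are at most a constant times $r_k^p$. The result follows because $M_\kappa(\Lambda r)\le M_{\kappa\Lambda^p}(r)$ for $\Lambda\ge1$.

**Part 2.** Take $c=\min\{a/2,1/(2\kappa_w)\}$ and $r_0=(J_0/a)^{1/p}$. Let $y\in\mathcal A_c(r)$, and let $(\mathbf v,y')$ be optimal at $g(y)$, with tracking cost $J$. Then
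$$J+\Phi(y')=W(g(y))\le\Phi(y)\le\Phi(y')+\frac ca J+cr^p.$$
Hence $J\le2cr^p\le J_0$ and $W(g(y))\ge\Phi(y)-cr^p$. Assumption 6 supplies a perturbation of norm at most $r$ that keeps the state at $g(y)$.

Maximizing over $y$ gives the lower bound in (5). The upper bound follows from part 1, since $r_k=r$ for large $k$. ∎

### A.4 Proofs of Theorem 3 and Corollary 2

The first step is the estimate
$$M_\kappa(s)\le\sigma\max\{s,D(\sigma)\},\qquad\sigma=\kappa(L_g^p+1)s^{p-1}.\tag{17}$$
Let $s>0$ and $y\in\mathcal A_\kappa(s)\setminus\mathcal Y^*$. Move from $y$ towards a nearest minimizer by the fraction $t=\min\{1,s/\delta(y)\}$, and use the resulting point as $y'$. Convexity gives $t\Phi(y)\le\sigma s$, that is, $\Phi(y)\le\sigma\max\{s,\delta(y)\}$. If $\delta(y)>s$, this also shows $\delta(y)\le D(\sigma)$. So (17) holds for $s>0$, and the case $s=0$ follows by monotonicity.

**Part 1.** If $r_k=0$, then $W(x(k))=0$ and $d(x(k))=0$. Otherwise let $\kappa$ be the constant in Theorem 2(1), take $s=r_k$ in (17), and put $\Delta=\max\{s,D(\sigma)\}$. Then $W(x(k))\le2\sigma\Delta$.

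Let $y$ be the optimal reference at time $k$. Either $\Phi(y)\le\sigma\delta(y)$, so that $\delta(y)\le D(\sigma)$, or $\delta(y)<\Phi(y)/\sigma\le2\Delta$. Also $a\tau^p\le2\sigma\Delta\le C\Delta^p$. Hence $d(x(k))\le\tau+L_g\delta(y)\le C\Delta$.

**Part 2.** Here $D(\sigma)\le(\sigma/\mu)^{1/(q-1)}$. Put $\nu=\frac{p(q-1)}{q(p-1)}\ge1$. Since $\tau$ is bounded, (15) and (17) give $W\le C\tau^{p/\nu}$. Then (16) gives
$$W(x^+)\le W(x)-cW(x)^\nu+C_1\|w\|^p.\tag{18}$$
Since $W$ is bounded,
$$d\le(W/a)^{1/p}+L_g(W/\mu)^{1/q}\le CW^{1/q}.\tag{19}$$
If $q=p$, then $\nu=1$, and (6) follows from (18), (19) and $W\le Bd^p$.

Now let $q>p$. As $d$ is bounded, it suffices to treat $r\le1$. Write $W_k=W(x(k))$ and $R=(2C_1r^p/c)^{1/\nu}$. While $W_k>R$, (18) gives $W_{k+1}\le W_k-\frac c2W_k^\nu$. If $W_{k+1}>0$, convexity of $s^{1-\nu}$ then gives
$$W_{k+1}^{1-\nu}\ge W_k^{1-\nu}+(\nu-1)c/2.$$
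Once $W_k\le R$, all later values are at most $R+C_1r^p$. So $W_k\le Ck^{-1/(\nu-1)}+Cr^{p/\nu}$, and (19) gives (7).

**A slowly moving solution.** Let $y_0$ satisfy $\delta(y_0)=s>0$ and $\Phi(y_0)\le\sigma s$. Following [12], let $\bar y$ minimize $\Phi(\cdot)+2\sigma\|\cdot-y_0\|$ on $\mathcal Y$. Comparison with $y_0$ gives $\|\bar y-y_0\|\le s/2$. The triangle inequality and the inverse Lipschitz bound then give
$$d(g(\bar y))\ge\frac{s}{2L_g},\qquad\Phi(\bar y)\le\Phi(y')+2L_g\sigma\|g(\bar y)-g(y')\|\quad\forall y'\in\mathcal Y.\tag{20}$$

Consider an unperturbed solution from $x(0)=g(\bar y)$, with optimal references $y(i)$, and put $S=\sum_{i=0}^k\tau(i)$. Lemma 1 and (14) give $\|x(i+1)-x(i)\|\le C\tau(i)$. So both $x(k)$ and $g(y(k))$ are within $CS$ of $g(\bar y)$.

Sum (16), using $W_0\le\Phi(\bar y)$ and $W_k\ge\Phi(y(k))+c_1\tau(k)^p$. With Hölder's inequality and (20), this gives
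$$c_1(k+1)^{1-p}S^p\le c_1\sum_{i=0}^k\tau(i)^p\le\Phi(\bar y)-\Phi(y(k))\le C\sigma S.$$
Therefore
$$\|x(k)-x(0)\|\le C(k+1)\sigma^{1/(p-1)}.\tag{21}$$

**Part 3.** With $c$ from Theorem 2(2), take $\sigma=cr^{p-1}/(2L_g)$. If $D(\sigma)=0$, there is nothing to prove. Otherwise let $y_0$ attain $D(\sigma)$. Since $r^{p-1}t\le t^p+r^p$ for $t\ge0$, (20) gives $\bar y\in\mathcal A_c(r)$. Theorem 2(2) keeps the plant at $g(\bar y)$, where $d\ge D(\sigma)/(2L_g)$.

**Part 4.** Exponential stability gives a fixed time $k$ at which every unperturbed solution has at least halved $d$. For any $y_0\notin\mathcal Y^*$, take $s=\delta(y_0)$ and $\sigma=\Phi(y_0)/s$. Then (20) and (21) give $s^{p-1}\le C\sigma$, that is, $\delta(y_0)^p\le C\Phi(y_0)$.

If instead the asymptotic gain is linear, part 3 gives $D(\sigma)\le C\sigma^{1/(p-1)}$ for all $\sigma$ up to some $\sigma_0>0$. This proves the same inequality when $\Phi(y_0)\le\sigma_0\delta(y_0)$. For the remaining points it follows from boundedness of $\delta$.

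**Part 5.** Take $\sigma=\mu's^{q-1}$. By (20) and (21),
$$d(x(k))\ge\frac s{2L_g}-C(k+1)s^{\frac{q-1}{p-1}}.$$
Choose $s$ so that the second term equals $s/(4L_g)$. This gives the stated rate. The hypothesis also gives $D(\sigma)\ge(\sigma/\mu')^{1/(q-1)}$ for small $\sigma$, which gives the stated gain. ∎

**Corollary 2.** Let $y^*$ and $y^{*\prime}$ be the minimizers for $y_t$ and $y_t'=y_t+\Delta$. Convexity of $\mathcal Y$ gives $\Phi(y,y_t)\ge\|y-y^*\|_T^2$. So (18) and (19) hold with $q=2$, uniformly on $\mathcal P$. Moreover,
$$\begin{aligned}\Phi(y,y_t')-\Phi(y,y_t)&=-2(y-y^{*\prime})^\top T\Delta-\Phi(y^{*\prime},y_t)\\&\le2\|y-y^*\|_T\|\Delta\|_T+2\|y^*-y^{*\prime}\|_T\|\Delta\|_T-\|y^*-y^{*\prime}\|_T^2\\&\le2\sqrt{\Phi(y,y_t)}\,\|\Delta\|_T+\|\Delta\|_T^2.\end{aligned}$$
Adding $J$ and minimizing gives $\sqrt{W(x,y_t')}\le\sqrt{W(x,y_t)}+\|\Delta\|_T$. Hence $Q_k=\sqrt{W(x(k),y_t(k))}$ satisfies
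$$Q_{k+1}\le\vartheta Q_k+C\|w(k)\|+\|y_t(k+1)-y_t(k)\|_T$$
for some $\vartheta<1$. Iterating this and using $cd^2\le W\le Bd^2$ proves the claim. ∎

### A.5 Proof of Theorem 4

The set $\operatorname{Pre}(\mathcal S)$ is open in $\mathcal Y$, and it contains $\mathcal S$ by Lemma 1. So the sets $\mathcal U_i$, $i\ge1$, are open and increasing. By compactness, the condition of the theorem is equivalent to $\mathcal U:=\bigcup_i\mathcal U_i=\mathcal Y$.

If $y'\in\mathcal U$ and $\|g(y)-g(y')\|<\rho$, then $y\in\operatorname{Pre}(\{y'\})\subseteq\mathcal U$. Thus $\mathcal U$ is also closed, and it equals $\mathcal Y$ when $\mathcal Y$ is connected.

**Necessity.** Suppose $\mathcal U\ne\mathcal Y$, and let $y$ minimize $V_O$ on the compact set $\mathcal Y\setminus\mathcal U$. As $y\ne y^*$ is not a trap, $V^0<V_O(y)-\xi$ near $g(y)$ for some $\xi>0$. Hence $y\in\operatorname{Pre}(\mathcal S)$ for $\mathcal S=\{y':V_O(y')\le V_O(y)-\xi\}$. This compact set lies in $\mathcal U$, and therefore in some $\mathcal U_i$. So $y\in\mathcal U$, a contradiction.

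**Construction.** Take $m\ge1$ with $\mathcal U_m=\mathcal Y$, and put $\mathcal S_m=\mathcal Y$. For $i=m-1,\dots,1$, make the following choices.

- By a finite subcover of $\mathcal S_{i+1}$, choose a compact $\mathcal S_i'\subseteq\mathcal U_i$ that contains $y^*$ and has $\mathcal S_{i+1}\subseteq\operatorname{Pre}(\mathcal S_i')$.
- Choose a compact neighborhood $\mathcal S_i\subseteq\mathcal U_i$ of $\mathcal S_i'$ in $\mathcal Y$.
- Choose a continuous $\chi_i:\mathcal Y\to[0,1]$ that is 0 on $\mathcal S_i'$ and 1 outside $\mathcal S_i$.

With $B_0=\max\{b,\bar J/\rho^p\}$, define
$$V_1(y)=2^pB_0\|g(y)-g(y^*)\|^p+\|y-y^*\|,$$
$$V_O=V_1+\Big(\bar J+1+\max_{\mathcal Y}V_1\Big)\sum_{i=1}^{m-1}2^{m-1-i}\chi_i.$$
This cost is continuous and non-negative, and it vanishes only at $y^*$.

**Absence of traps.** Let $y\ne y^*$. If $y\in\mathcal S_1$, then the reference $y^*$ is feasible near $g(y)$. There $V^0(x)\le B_0\|x-g(y^*)\|^p$, whose limit as $x\to g(y)$ is less than $V_1(y)$.

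Otherwise let $i\ge1$ be the least index with $y\in\mathcal S_{i+1}$. Then $\chi_j(y)=1$ for $j\le i$. Every state near $g(y)$ has a feasible reference $y'$ with $\chi_i(y')=0$. Since
$$2^{m-1-i}-\sum_{j=i+1}^{m-1}2^{m-1-j}=1,$$
it follows that $V_O(y)-V_O(y')\ge\bar J+1$. So $V^0\le V_O(y)-1$ near $g(y)$, and $y$ is not a trap.

**Exponential estimate.** Let $y$ be the optimal reference at $x$. If $d(x)\le\rho$, then
$$W\le B_0d^p\le2^{p-1}B_0\tau^p+\tfrac12V_1(y)\le2^{p-1}B_0\tau^p+\tfrac12W.$$
If $d(x)>\rho$, then (11) and (12) bound $\tau$ away from zero, while $W$ is bounded. So $W\le C\tau^p$ on all of $\mathcal X_N$.

Also $d^p\le2^{p-1}(\tau^p+\|g(y)-g(y^*)\|^p)\le CW$, and $W\le Bd^p$. Inequality (16) now gives (6). ∎
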